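# The Price of a Fixed Clustering: Growth Exponents for Graph Cluster Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph cluster randomization runs an A/B test on a network by fixing a partition of the vertices and tossing an independent coin for each cluster. Consider a graph with $n$ vertices and maximum degree $d$ whose balls grow by a factor of at most $\kappa$ per hop after the first. Ugander, Karrer, Backstrom and Kleinberg found a clustering with estimator variance $(d/n)\exp(O(\kappa^6))$, or $(d/n)\exp(O(\kappa^3))$ if the graph is regular. We ask how far these exponents can be lowered.

Under fractional $q$-neighborhood exposure with fixed $1/2<q<1$, we show that the best worst-case exponents are $\kappa^2$ for general graphs and $\kappa$ for regular graphs, up to a factor $O(\log\kappa)$. The lower bounds hold for every clustering, every choice of coin biases and every estimator. The upper bounds use the ordinary Horvitz–Thompson estimator with any fixed treatment probability. Under full neighborhood exposure the same lower bounds hold, and we match their exponents up to a factor $O(\log(\kappa d))$. For that case we also obtain the degree-free exponents $O(\kappa^3\log^2\kappa)$ for general graphs and $O(\kappa^2\log\kappa)$ for regular graphs.

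## 1. Introduction

When the users of a service influence one another, an experiment learns how a user would respond to a full launch only if that user and enough of their neighbors are treated together. Independent assignment of users makes this event exponentially unlikely in the degree. Ugander, Karrer, Backstrom and Kleinberg [14] proposed *graph cluster randomization* as a remedy: partition the graph once, and assign whole clusters independently.

Their guarantee concerns *restricted-growth graphs*, in which the balls $B_j(v)$ satisfy $|B_{j+1}(v)|\le\kappa|B_j(v)|$ for all $j\ge1$. They construct a *3-net clustering* in which each neighborhood meets at most $\kappa^3$ clusters when the graph is regular, and at most $\kappa^6$ in general. The resulting variance is linear in the degree, but exponential in these counts. We study how much of this exponential cost is due to the 3-net, and how much every fixed clustering must pay.

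**The Optimal Exponents.** Fix a treatment probability $p\in(0,1)$, and call a vertex exposed to an arm if it and a $q$ fraction of its neighbors receive that arm. Write the worst-case mean squared error for bounded responses as $(d/n)\exp(E)$. The table gives our bounds on $E$, up to constants depending on $p$ and $q$.

| | regular graphs | arbitrary degrees |
|---|---|---|
| upper bound of [14] | $\kappa^3$ | $\kappa^6$ |
| lower bound, $1/2<q\le1$ | $\kappa$ | $\kappa^2$ |
| upper bound, $q<1$ | $\kappa\log\kappa$ | $\kappa^2\log\kappa$ |
| upper bound, $q=1$ | $\kappa\log(\kappa d)$ | $\kappa^2\log(\kappa d)$ |
| upper bound, $q=1$, free of $d$ | $\kappa^2\log\kappa$ | $\kappa^3\log^2\kappa$ |

The lower bounds hold for large $\kappa$ and arbitrarily large $n$, at every scale of degree from $\kappa$ (regular graphs) or $\kappa^2$ (arbitrary degrees) upward. For $1/2<q<1$ the optimal powers of $\kappa$ are therefore exactly 1 and 2. For $q=1$ the same is true as long as $d\le\exp(\kappa^{o(1)})$, and a gap remains for larger degrees.

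**Graphs That Cannot Be Clustered.** Our hard instances have high-degree hubs that are joined through lower-degree connectors. Using two different degrees spreads a branching factor of order $\kappa^2$ evenly over two hops, although a single neighborhood sees all of it. Large clusters leave too few independent coins. With small clusters, many hubs are almost never exposed to one of the arms. In particular, a growth constant of order $\sqrt d$ already permits an error of $\exp(\Omega(d))/n$ for every clustering, which is the behavior that clustering was introduced to avoid.

**Clustering by Priorities.** A better analysis of the 3-net would not suffice, since we show that it can attain the exponent $\kappa^6$. We instead give the vertices random priorities and let each vertex join a nearby center that comes early in this order. This works on average, but rare regions without an early center can dominate the variance. We use the Lovász Local Lemma to ensure that every neighborhood has only a small *fraction* of vertices without an early center. It is enough to impose this condition around the points of a net, and that keeps the degree out of the exponent.

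**Summary.** The closest earlier work is by Ugander and Yin [15]. They obtain variance polynomial in $\kappa$ and $d$ by making the clustering random and computing exposure probabilities over that randomness. The conflict graph design [9] improves this to $O(\kappa d/n)$. The comparison with fixed clusterings in [15] rests on the upper bound of [14], which is also used in [8] and is, to our knowledge, the best previously known in terms of $\kappa$. Our lower bound shows that the exponential gap persists for the best fixed clustering and estimator.

Minimax theories for network experiments are developed in [10, 11], and Karwa and Airoldi [11] show that graph cluster randomization has the optimal rate in the degree and $n$ under restricted growth. Our subject is the dependence on $\kappa$. Like those papers, we derive lower bounds from priors on responses that go unobserved together.

On the combinatorial side, Filtser [3] uses expanders to bound from below the number of low-diameter clusters that meet a ball. Our priority rule comes from Călinescu, Karloff and Rabani [1], and its radius-one version is the 1-hop-max clustering of [15]. Applying the Local Lemma to random partitions over a net is an idea from the study of doubling metrics [6].

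Section 2 sets out the model. Section 3 proves the lower bounds, Section 4 proves the upper bounds, and Section 5 concludes.

## 2. Exposure and restricted growth

Let $G=(V,E)$ be a simple graph with $n$ vertices and maximum degree $d\ge1$. Let $B_j(v)$ be the set of vertices at distance at most $j$ from $v$, and put $b(v)=|B_1(v)|$.

**Definition 2.1.** For $\kappa\ge2$, the graph is *$\kappa$-restricted* if $|B_{j+1}(v)|\le\kappa|B_j(v)|$ for all $v$ and all $j\ge1$.

An assignment is a vector $z\in\{0,1\}^V$. Fix $q\in(0,1]$. A vertex $w$ is *exposed* to the arm $a\in\{0,1\}$ if $w$ and at least $q\deg(w)$ of its neighbors are assigned $a$. Let $\sigma_w^a$ be the set of such assignments. The case $q=1$ is full neighborhood exposure.

Responses $Y_w(z)\in[0,1]$ are *admissible* if each $Y_w$ is constant on $\sigma_w^1$ and constant on $\sigma_w^0$. The average treatment effect is
$$\tau=\frac1n\sum_w\bigl(Y_w(\vec1)-Y_w(\vec0)\bigr).$$

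A *clustering* is any partition of $V$; clusters need not be connected. The random assignment $Z$ treats each cluster independently with probability $p\in(0,1)$. An estimator is any function of $Z$ and the observed responses $Y_w(Z)$. With $\pi_w^a=\Pr(Z\in\sigma_w^a)$, the Horvitz–Thompson estimator is
$$\hat\tau=\frac1n\sum_w H_w,\qquad H_w=Y_w(Z)\left(\frac{\mathbf 1[Z\in\sigma_w^1]}{\pi_w^1}-\frac{\mathbf 1[Z\in\sigma_w^0]}{\pi_w^0}\right).$$
It is unbiased for admissible responses.

## 3. Lower bounds

To see where $\kappa^2$ comes from, subdivide each edge of a $t$-regular graph of large girth. Each original vertex now has $t$ neighbors leading in unrelated directions. The growth constant is of order $t$, because balls grow by a factor of about $t$ on every second hop. If we replace each original vertex by $\sqrt t$ copies, the $t$ directions remain, but balls now grow by $O(\sqrt t)$ on every hop. To handle all $q>1/2$, we carry this out with hyperedges in place of edges.

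### 3.1 Hubs and connectors

Fix $q\in(1/2,1]$, and put $\gamma=q-1/2$ and $h=\lceil6/\gamma\rceil\ge12$. Choose integers $r\ge h$ and $k,s\ge1$, and set
$$t=rk^2,\qquad L=\exp\left(\frac{\gamma^2t}{2h}\right).$$

For any $t,r\ge2$ there are finite bipartite graphs of arbitrarily large girth with all degrees $t$ on one side and all degrees $r$ on the other [5]. Take one, $F$, with girth greater than $2rL$. Call the vertices on the first side *sites* and those on the second side *links*. If there are $N$ sites, there are $Nt/r=Nk^2$ links. Since $F$ contains a cycle, $N$ is at least half its girth, so $N>rL\ge12L$.

To form $G$, replace each site by a block of $ks$ vertices, called *hubs*, and each link by a block of $s$ vertices, called *connectors*. Join two blocks completely when they are adjacent in $F$, and add no other edges. Then
$$n=Nks(k+1),\qquad d=ts.$$
At least half the vertices are connectors, and $G$ is regular when $k=1$.

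**Proposition 3.1.** *The graph $G$ is $(1+rk)$-restricted.*

*Proof.* A hub block has $ts=rk\cdot ks$ neighbors, and a connector block has $rk\cdot s$ neighbors. So if $X$ is a union of blocks, its closed neighborhood is a union of blocks of size at most $(1+rk)|X|$. The ball $B_2(v)$ is the closed neighborhood of $B_1(v)\setminus\{v\}$, which is a union of blocks. Each later ball is the closed neighborhood of the previous one. ∎

Now fix any clustering of $G$. For a cluster $C$ and a link $e$, let $f_C(e)$ be the fraction of the block of $e$ that lies in $C$. Define the *mass* of $C$ and its *weight* at a site $w$ by
$$m_C=\sum_e f_C(e),\qquad \omega_C(w)=\sum_{e\sim w}f_C(e).$$
Thus $C$ contains an $\omega_C(w)/t$ fraction of the neighbors of each hub of $w$. We have
$$\sum_C\omega_C(w)=t,\qquad\sum_w\omega_C(w)=rm_C,\qquad\sum_Cm_C=Nt/r.\tag{1}$$
Call $C$ *large* if $m_C>L$, and *heavy at $w$* if $\omega_C(w)\ge h$.

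**Proposition 3.2.** *If $C$ is not large, its total weight at the sites where it is heavy is at most $2rm_C/h$.*

*Proof.* Let $W$ be the set of these sites. By (1), $|W|\le rm_C/h\le rL$. The subgraph of $F$ formed by $W$ and the links adjacent to it is a forest, because a cycle in it would have length at most $2|W|$. If $c_e\ge1$ is the degree of link $e$ in this forest, then $\sum_e(c_e-1)\le|W|$. Since $f_C(e)\le1$ and $r\ge h$,
$$\sum_{w\in W}\omega_C(w)=\sum_ef_C(e)c_e\le m_C+|W|\le\frac{2rm_C}{h}.\qquad∎$$

### 3.2 Error bounds for arbitrary estimators

**Proposition 3.3.** *Suppose $L\ge2$. Take any clustering of $G$, and assign the clusters independently with arbitrary, possibly unequal, probabilities. For every estimator there are admissible responses on which its mean squared error is at least $sL/(32hn)$.*

*Proof.* We draw admissible responses from a prior, independently of $Z$. The worst-case error of any estimator is at least the expected posterior variance of $\tau$. In both priors below, a vertex exposed to neither arm responds 0.

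*Case 1: large clusters contain at least a $1/h$ fraction of the connectors.* They then contain at least $n/(2h)$ vertices, and each has more than $sL$ vertices. Hence $\sum_C|C|^2\ge sLn/(2h)$.

Draw independent fair bits $\xi_{C,a}$, and let every vertex of $C$ respond $\xi_{C,a}$ when exposed to $a$. Then $\tau=\frac1n\sum_C|C|(\xi_{C,1}-\xi_{C,0})$. For each cluster, the bit of the arm it did not receive is unobserved. The posterior variance is therefore at least
$$\frac1{4n^2}\sum_C|C|^2\ge\frac{sL}{8hn}.$$

*Case 2: large clusters contain less than a $1/h$ fraction of the connectors.* Let $\beta(w)$ be the total weight at $w$ of the clusters that are large or heavy at $w$. By (1) and Proposition 3.2,
$$\sum_w\beta(w)\le\frac{Nt}{h}+\frac{2Nt}{h}.$$
So at least $N/2$ sites have $\beta(w)\le6t/h\le\gamma t$.

Consider such a site. The remaining clusters have total weight $t-\beta(w)$ there. Each has weight less than $h$, so their squared weights sum to at most $ht$. For one of the arms $a$, the expected weight of the remaining clusters assigned to $a$ is at most $(t-\beta(w))/2$. For any hub of $w$ to be exposed to $a$, this weight must reach $qt-\beta(w)$. That exceeds its mean by at least $\gamma t-\beta(w)/2\ge\gamma t/2$. By Hoeffding's inequality,
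$$\Pr(\text{some hub of $w$ is exposed to }a)\le\exp\left(-\frac{2(\gamma t/2)^2}{ht}\right)=\frac1L.\tag{2}$$
Hence a single arm $a$ satisfies (2) on a set $W^*$ of $M\ge N/4\ge2L$ sites.

Draw $\theta$ uniformly from $[0,1]$ and, given $\theta$, draw independent Bernoulli($\theta$) bits $\xi_w$ for $w\in W^*$. Let the hubs of $w\in W^*$ respond $\xi_w$ when exposed to $a$, and let all other responses be 0. Then
$$\tau=\pm\frac{ks}{n}\sum_{w\in W^*}\xi_w.$$

Given $Z$, the experiment reveals some number $K=K(Z)$ of the bits, and $\mathbb EK\le M/L$ by (2). For the uniform prior, the expected posterior variance of $\theta$ after $K$ bits is $1/(6(K+2))$. By the law of total variance, the posterior variance of the sum of the hidden bits is at least $(M-K)^2$ times that of $\theta$.

The function $(M-K)^2/(K+2)$ is convex and decreasing on $[0,M]$. By Jensen's inequality, the expected posterior variance of $\tau$ is therefore at least
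$$\left(\frac{ks}n\right)^2\frac{(M-M/L)^2}{6(M/L+2)}\ \ge\ \left(\frac{ks}n\right)^2\frac{ML}{48}\ \ge\ \frac{k}{k+1}\cdot\frac{sL}{192n}\ \ge\ \frac{sL}{384n}.$$
Since $h\ge12$, this proves the claim. ∎

**Theorem 3.4.** *For each $q\in(1/2,1]$ there is $c>0$ such that the following holds for all sufficiently large $\kappa$.*

*(a) For every $D\ge\kappa^2$ there are arbitrarily large $\kappa$-restricted graphs with maximum degree $d\in[D/2,D]$ on which every clustering, with any independent cluster probabilities and any estimator, has worst-case mean squared error at least $(d/n)\exp(c\kappa^2)$.*

*(b) For every $D\ge\kappa$ the same holds for $d$-regular graphs, with the bound $(d/n)\exp(c\kappa)$.*

*Proof.* For (a) take $r=h$ and $k=\lfloor(\kappa-1)/h\rfloor$, so that $t=\Theta(\kappa^2)$. For (b) take $k=1$ and $r=\lfloor\kappa\rfloor-1$, so that $t=\Theta(\kappa)$. In both cases $1+rk\le\kappa$ and $t\le D$, and we set $s=\lfloor D/t\rfloor$. Proposition 3.1 gives the growth condition, and Proposition 3.3 gives error at least
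$$\frac dn\cdot\frac{\exp(\gamma^2t/(2h))}{32ht}.$$
For large $\kappa$ this has the stated form. Increasing the girth of $F$ makes $n$ arbitrarily large. ∎

The condition $q>1/2$ is necessary. If $q\le1/2$, singleton clusters with $p=1/2$ give $\pi_w^a\ge1/4$. The terms $H_w$ are then bounded, and pairs at distance greater than two are independent, so the variance is $O(\kappa d/n)$.

### 3.3 An example for 3-nets

The 3-net algorithm of [14] repeatedly selects an arbitrary vertex at distance at least three from all earlier selections. It then assigns each vertex to a nearest selected vertex. For arbitrary degrees, its exponent $\kappa^6$ is tight.

**Proposition 3.5.** *Let $q=1$. For every integer $k\ge2$ there are $O(k)$-restricted graphs, with $d$ and $n/d$ arbitrarily large, on which some 3-net clustering and some admissible responses give*
$$\mathrm{Var}[\hat\tau]=\Omega\left(\frac{d}{k^6n}\right)\left(p^{-k^6}-1\right).$$

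*Proof.* Let $m\ge k^6$. Take cliques $K_2,K_3,K_4$ of sizes $k^2m,k^3m,k^4m$. For each $i\le k^6$ take single vertices $u_i,y_i,v_i$ and a clique $R_i$ of size $m$. Join consecutive members of the sequence
$$K_4,\ K_3,\ K_2,\ u_i,\ y_i,\ v_i,\ R_i$$
completely. Divide the indices into $k^4$ groups of size $k^2$. For each group add a clique $P$ of size $km$, joined completely to the $y_i$ of that group.

There are at most $3m$ single vertices. Each ball of positive radius has size $\Theta(k^\alpha m)$, with absolute implied constants, where $\alpha$ is as follows.

| center | $\alpha$ at radius $1,2,\dots$ |
|---|---|
| $K_4$ | 4, 4, 4, 4, 5, 6 |
| $K_3$ | 4, 4, 4, 5, 6 |
| $K_2$ | 3, 4, 5, 6 |
| $u_i$ | 2, 3, 4, 5, 6 |
| $y_i$ | 1, 2, 3, 4, 5, 6 |
| $v_i$ | 0, 1, 2, 3, 4, 5, 6 |
| $R_i$ | 0, 0, 1, 2, 3, 4, 5, 6 |
| $P$ | 1, 1, 2, 3, 4, 5, 6 |

The graph has $n_0=\Theta(k^6m)$ vertices and $d=\Theta(k^4m)$. It is $O(k)$-restricted because $\alpha$ never rises by more than one.

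The algorithm may select all the $v_i$ and one vertex of $K_4$, after which it stops. The unique selected vertex nearest to $u_i$ is $v_i$. So the vertices of $K_2$ share a closed neighborhood that meets at least $k^6$ clusters.

Take $n/n_0$ disjoint copies. Let every response be 1 under exposure to treatment and 0 otherwise. All covariances among the $H_w$ are then nonnegative. The pairs within copies of $K_2$ contribute at least $(k^2m)^2(p^{-k^6}-1)/(n_0n)$ to the variance, as required. ∎

## 4. Clustering by priorities

Let $G$ be any $\kappa$-restricted graph, and put $\rho=1/\min(p,1-p)$. We will repeatedly use
$$|B_{j+1}(v)|\le\kappa^jb(v),\qquad b(u)\le\kappa^jb(v)\ \text{ whenever }\mathrm{dist}(u,v)\le j.\tag{3}$$
The second inequality follows from the first because $B_1(u)\subseteq B_{j+1}(v)$.

Fix a maximal set $\mathcal N$ of vertices at pairwise distance at least three. Every vertex is within distance two of $\mathcal N$. For $y\in\mathcal N\cap B_j(v)$, the balls $B_1(y)$ are disjoint, lie in $B_{j+1}(v)$, and have size at least $b(v)/\kappa^j$. Hence
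$$|\mathcal N\cap B_j(v)|\le\kappa^{2j}.\tag{4}$$

Give each vertex $x$ an independent *priority* $T_x$, uniform on $(0,1]$. Each vertex $u$ will choose a *center* $\ell(u)$, and vertices with the same center form a cluster. The priorities serve only to find one good clustering. All exposure probabilities and variances refer to that fixed clustering.

### 4.1 From priorities to variance

We use the following form of the Lovász Local Lemma [2]. It is obtained from [7, Theorems 1.1 and 2.1] by giving every event the weight $1/(2\Delta)$.

> Consider finitely many bad events determined by independent variables. Suppose each has probability at most $1/(4\Delta)$ and shares variables with at most $\Delta$ bad events, where $\Delta\ge1$. Then with positive probability none occurs. Conditioning on this at most doubles the probability of any event that shares variables with at most $\Delta$ bad events.

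**Proposition 4.1.** *Suppose we are given events $A_y$ for $y\in\mathcal N$, and deterministic thresholds $\theta_w(x)\ge0$ for $w,x\in V$, with the following properties.*

1. *Each $A_y$ depends only on the priorities in $B_5(y)$, and $\Pr(A_y)\le1/(4\kappa^{20})$.*
2. *Each $\theta_w$ vanishes outside $B_5(w)$, and $\sum_x\theta_w(x)\le m$.*
3. *Whenever no $A_y$ occurs, there are centers $\ell(u)\in B_3(u)$ such that every $w$ has at least $q\deg(w)$ neighbors $u$ with $T_{\ell(u)}\le\theta_w(\ell(u))$.*

*Then there is a clustering such that, for all admissible responses,*
$$\mathrm{Var}[\hat\tau]\le\frac{4\rho\kappa^7(d+1)}n\exp\bigl((\rho-1)m\bigr).\tag{5}$$

*Proof.* Let $X_w$ count the vertices $x$ with $T_x\le\theta_w(x)$. This is a sum of independent indicators with mean at most $m$, so $\mathbb E\rho^{X_w}\le\exp((\rho-1)m)$.

By (4), any ball of radius five meets at most $\kappa^{20}$ of the balls $B_5(y)$. The Local Lemma therefore applies with $\Delta=\kappa^{20}$, and conditioning on no $A_y$ occurring at most doubles each $\mathbb E\rho^{X_w}$. So some choice of priorities avoids every $A_y$ and satisfies
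$$\sum_w\rho^{X_w}\le2n\exp\bigl((\rho-1)m\bigr).$$

Fix this choice and the clustering given by property 3. The vertex $w$ and at least $q\deg(w)$ of its neighbors lie in at most $1+X_w$ clusters. Hence $\pi_w^a\ge\rho^{-1-X_w}$, and
$$\mathrm{Var}[H_w]\le\frac1{\pi_w^1}+\frac1{\pi_w^0}\le2\rho^{1+X_w}.$$

Two vertices in the same cluster are at distance at most six. So $H_w$ and $H_{w'}$ are independent unless $w'\in B_8(w)$, a set of size at most $\kappa^7(d+1)$. Bounding each covariance by the average of the two variances gives
$$\mathrm{Var}[\hat\tau]\le\frac{\kappa^7(d+1)}{n^2}\sum_w\mathrm{Var}[H_w],$$
and (5) follows. ∎

We next define the basic bad events. Given $\eta\in(0,1]$, put
$$\lambda=\ln(12\kappa^{24}/\eta).$$
For $j\in\{1,2\}$, call $u$ *$j$-late* if every $x\in B_j(u)$ has $T_x>\lambda/|B_j(u)|$. This has probability at most $\exp(-\lambda)$.

Let $A_y^{(j)}$ be the event that at least $\eta b(y)/\kappa^2$ vertices of $B_3(y)$ are $j$-late. It depends only on the priorities in $B_5(y)$. By (3) and Markov's inequality,
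$$\Pr(A_y^{(j)})\le\frac{\kappa^4\exp(-\lambda)}{\eta}=\frac1{12\kappa^{20}}.\tag{6}$$
Every $w$ has some $y\in\mathcal N$ within distance two, and then $B_1(w)\subseteq B_3(y)$ and $b(y)/\kappa^2\le b(w)$. So if no $A_y^{(j)}$ occurs,
$$\text{every ball }B_1(w)\text{ has fewer than }\eta\, b(w)\text{ vertices that are $j$-late.}\tag{7}$$

### 4.2 Variance bounds

**Theorem 4.2.** *Let $p\in(0,1)$, $q\in(0,1]$ and $\eta=\max\{(1-q)/2,\ 1/(d+1)\}$. Every $\kappa$-restricted graph has a clustering such that, for all admissible responses,*
$$\mathrm{Var}[\hat\tau]\le\frac dn\exp\bigl(O(\kappa^2\log(\kappa/\eta))\bigr).$$
*If the graph is regular, $\kappa^2$ can be replaced by $\kappa$. The implied constants depend only on $p$.*

*Proof.* With this $\eta$, (7) implies that every $w$ has at least $q\deg(w)$ neighbors that are not $j$-late. Indeed, if $\eta=1/(d+1)$, no vertex is $j$-late. If $\eta=(1-q)/2$ and $\deg(w)\ge1$, then $\eta b(w)\le(1-q)\deg(w)$. Isolated vertices need no argument.

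For general graphs, use the events $A_y^{(2)}$, and let $\ell(u)$ minimize $T_x$ over $B_2(u)$. For a neighbor $u$ of $w$,
$$B_1(w)\subseteq B_2(u)\subseteq B_3(w).$$
So if $u$ is not 2-late, then $\ell(u)\in B_3(w)$ and $T_{\ell(u)}\le\lambda/b(w)$. Proposition 4.1 applies with $\theta_w=\lambda/b(w)$ on $B_3(w)$ and zero elsewhere, for which $m=\kappa^2\lambda$.

For regular graphs, use the events $A_y^{(1)}$, and let $\ell(u)$ minimize $T_x$ over $B_1(u)$. If a neighbor $u$ of $w$ is not 1-late, then $\ell(u)\in B_2(w)$ and $T_{\ell(u)}\le\lambda/(d+1)$. Proposition 4.1 applies with $\theta_w=\lambda/(d+1)$ on $B_2(w)$, for which $m=\kappa\lambda$.

In both cases the polynomial factor in (5) is absorbed into the exponential. ∎

For fixed $q<1$ the logarithm is $O(\log\kappa)$ whatever the degree. Together with Theorem 3.4, this determines both exponents for $1/2<q<1$ up to that factor.

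The construction is also algorithmic. The events $A_y^{(j)}$ are easy to check, so the resampling algorithm of Moser and Tardos [13] avoids them in expected polynomial time. Its output obeys the same probability bound that we used [7, Theorem 2.2]. Hence (5) holds in expectation over the clustering it returns.

### 4.3 Full neighborhood exposure at large degrees

For $q=1$, the exponent in Theorem 4.2 contains $\log d$. To remove it we must find a suitable center for every vertex, including the late ones. We do so by letting a vertex borrow a center from its neighbors, most of which are not late.

The difficult case is a vertex whose neighbors mostly have smaller degree than its own, since their centers may come too late. There we look for one center close to many neighbors at once, by counting tuples as in dependent random choice [4].

**Theorem 4.3.** *Let $p\in(0,1)$ and $q=1$. Every $\kappa$-restricted graph has a clustering such that, for all admissible responses,*
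$$\mathrm{Var}[\hat\tau]\le\frac dn\exp\bigl(O(\kappa^3\log^2\kappa)\bigr).$$
*If the graph is regular, the exponent can be taken to be $O(\kappa^2\log\kappa)$. The implied constants depend only on $p$.*

*Proof.* Take $\eta=1/2$, so that $\lambda=O(\log\kappa)$.

If $G$ is regular, use the events $A_y^{(1)}$. By (7), every $B_1(u)$ contains a vertex that is not 1-late. So we can choose $\ell(u)\in B_2(u)$ with $T_{\ell(u)}\le\lambda/(d+1)$. Proposition 4.1 applies with $\theta_w=\lambda/(d+1)$ on $B_3(w)$ and $m=\kappa^2\lambda$.

Now let the degrees be arbitrary. We specify the events, the centers and the thresholds in turn.

*Events.* Let $g=\lceil C_0\ln\kappa\rceil$ and
$$\mu=g\ln(2\kappa^4)+\ln(24\kappa^{20}),$$
where the absolute constant $C_0$ is large enough that $2^g\ge24\kappa^{26}\mu$ for all $\kappa\ge2$. Then $\mu=O(\log^2\kappa)$.

For a tuple $(v_1,\dots,v_g)$ of vertices, let $I=\bigcap_iB_2(v_i)$. Call the tuple *late* if $I$ is nonempty and every $x\in I$ has $T_x>\mu/|I|$. This has probability at most $\exp(-\mu)$. Let $A_y$ be the union of $A_y^{(1)}$ and the following two events:

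- at least $\frac12\bigl(b(y)/(2\kappa^2)\bigr)^g$ tuples in $B_3(y)^g$ are late;
- at least $2^{g-1}$ vertices $x\in B_5(y)$ have $T_x\le\mu\kappa^2/b(y)$.

By (3) and Markov's inequality, these have probabilities at most $2(2\kappa^4)^g\exp(-\mu)$ and $2^{1-g}\kappa^6\mu$, respectively. Each bound is at most $1/(12\kappa^{20})$. Both events depend only on the priorities in $B_5(y)$, so together with (6) they give property 1.

*Centers.* Suppose no $A_y$ occurs. For a vertex $u$, let
$$S_u=\{v\in B_1(u):b(v)\le b(u)\}.$$

If $|S_u|\le b(u)/2$, then by (7) some $v\in B_1(u)\setminus S_u$ is not 1-late. We can therefore choose
$$\ell(u)\in B_2(u)\quad\text{with}\quad T_{\ell(u)}\le\lambda/b(u).\tag{8}$$

If $|S_u|>b(u)/2$, take $y\in\mathcal N$ within distance two of $u$. Then $S_u\subseteq B_3(y)$ and $|S_u|>b(y)/(2\kappa^2)$, so at least half the tuples in $S_u^g$ are not late. For each of them, $B_1(u)\subseteq I\subseteq B_3(u)\subseteq B_5(y)$. Each therefore has a witness $x\in I$ with
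$$T_x\le\mu/b(u)\le\mu\kappa^2/b(y).$$

There are fewer than $2^{g-1}$ possible witnesses. So one witness $x$ serves at least $2^{-g}|S_u|^g$ tuples. All of these lie in $(B_2(x)\cap S_u)^g$, and hence $|B_2(x)\cap S_u|\ge|S_u|/2$. Taking this $x$ as the center gives
$$\ell(u)\in B_3(u),\qquad T_{\ell(u)}\le\frac{\mu}{b(u)},\qquad|B_2(\ell(u))\cap S_u|\ge\frac{b(u)}4.\tag{9}$$

*Thresholds.* Fix $w$, and put $\beta_i=2^ib(w)/\kappa$ for $i\ge0$. Let $U_i$ be the set of $v\in B_2(w)$ with $b(v)<2\beta_i$, and let
$$Q_i=\{x:|B_2(x)\cap U_i|\ge\beta_i/4\}\subseteq B_4(w).$$
Counting pairs $(x,v)$ with $v\in U_i$ and $\mathrm{dist}(x,v)\le2$ gives
$$|Q_i|\,\frac{\beta_i}4\le\sum_{v\in U_i}|B_2(v)|\le\kappa b(w)\cdot2\kappa\beta_i.$$
Thus $|Q_i|\le8\kappa^2b(w)$. Define
$$\theta_w(x)=\frac{\kappa\lambda}{b(w)}\mathbf 1[x\in B_3(w)]+\sum_{i\ge0}\frac\mu{\beta_i}\mathbf 1[x\in Q_i].$$
These thresholds do not depend on the priorities. They satisfy property 2 with
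$$m=\kappa^3\lambda+16\kappa^3\mu=O(\kappa^3\log^2\kappa).$$

Finally, let $u$ be a neighbor of $w$, so that $b(u)\ge b(w)/\kappa$. If its center was chosen by (8), the first term of $\theta_w(\ell(u))$ is at least $T_{\ell(u)}$. If it was chosen by (9), take $i$ with $\beta_i\le b(u)<2\beta_i$. Then $S_u\subseteq U_i$, so $\ell(u)\in Q_i$ and $T_{\ell(u)}\le\mu/\beta_i$. Property 3 holds with $q=1$, and Proposition 4.1 completes the proof. ∎

## 5. Conclusion

Under fractional exposure with fixed $1/2<q<1$, the best fixed clustering with independent coins has worst-case error $(d/n)\exp(\kappa^{2+o(1)})$ on restricted-growth graphs, and $(d/n)\exp(\kappa^{1+o(1)})$ on regular ones. The Horvitz–Thompson estimator [12] attains these powers of $\kappa$, and no other estimator improves on them. An experimenter who needs a guarantee polynomial in $\kappa$ must therefore leave this class of designs, for instance by randomizing the clustering or correlating the coins.

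Two gaps remain. We do not know whether the factor $\log\kappa$ in the exponent is necessary. For full neighborhood exposure with unbounded degrees, we have only placed the optimal power of $\kappa$ between 2 and 3 in general, and between 1 and 2 for regular graphs. Our lower bounds also use very large graphs, and it would be useful to know the smallest population on which they take effect.
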